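\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Acyclic unions and acyclic intersections]{Acyclic Unions and Acyclic Intersections:\\ A Short Proof of Chichilnisky's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chichilnisky linked market equilibrium to social choice through a theorem on finite excisive families of sets: all subfamilies have acyclic intersections if and only if all have acyclic unions. We derive this from the case of two sets and the distributive law, by an induction of a few lines that serves for both implications. A direct construction then shows that in $\R^n$ only subfamilies of at most $n+1$ sets need be tested, whether or not the sets are open. Here \emph{excisive} means that the union of each subfamily is covered by the relative interiors of its members. The original definition mentions only the whole family, and an example shows that this is not enough.
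\end{abstract}

\maketitle

\noindent 1. Introduction

\noindent 2. Definitions

\noindent 3. Merging and intersecting families

\noindent 4. Families in $\R^n$ and the theorem of Helly

\noindent 5. Market cones

\noindent References

\section{Introduction}

In the market model of Chichilnisky \cite{C}, each trader determines an open convex cone of prices. The existence of an equilibrium is tied there to a common point of these cones, and the existence of social choice functions to the acyclicity of their unions. The two are connected by the main result of that paper: in a finite excisive family, \emph{every intersection is acyclic if and only if every union is acyclic}, and in $\R^n$ it suffices to examine $n+1$ sets at a time \cite[Theorems 5 and 6, Corollary 2]{C}. This note gives a simpler proof.

The original argument first obtains an isomorphism, with a shift of degree, between the homology of the union and that of the intersection. This takes an induction with three uses of the Mayer--Vietoris sequence, one of them to check that an auxiliary family inherits the hypothesis. A second induction extracts the theorem. Related inductions underlie the topological Helly theorem (Helly \cite{He}, Debrunner \cite{De}, Montejano \cite{M}). Montejano's treatment is singled out for its simplicity in a recent survey (Pat\'ak and Pat\'akov\'a \cite{PP}). For open sets, his Proposition A passes from intersections to unions, and a second induction resting on it, Theorem B, passes back. A common point can also be obtained from homotopical conditions on the unions, through a theorem of Knaster--Kuratowski--Mazurkiewicz type (Horvath and Lassonde \cite{HL}).

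The argument closest to ours is Montejano's Theorem $\Sigma_m$. To find a common point he replaces two sets by their intersection, and verifies by Mayer--Vietoris, subfamily by subfamily, that his hypothesis on unions survives. This can be adapted to give acyclicity. We instead merge two sets by \emph{the operation that occurs in the hypothesis}. No new union appears when two sets are replaced by their union, so there is nothing to verify. What remains is one induction, whose step applies the two-set case to one pair. It needs no preliminary proposition and no count of degrees, and exchanging $\cup$ with $\cap$ gives the converse. The saving lies in the passage from unions to intersections. The other direction is a special case of the nerve theorem and already had an equally short proof.

The recursion is the one familiar from the inclusion--exclusion formula for valuations (see Klee \cite{K}). Unions and intersections are also put on an equal footing in the axiomatic Helly theorem of Bogatyi \cite{Bo}, for closed sets and cohomology. We know that paper only from its abstract, and a similar recursion may occur in it.

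For families in $\R^n$, the proofs in \cite{C} and \cite{M} rely on the vanishing of the homology of open sets in degrees $\geq n$. Excisive families need not be open, and this vanishing fails for general subsets (Barratt and Milnor \cite{BM}). We avoid it by filling a cycle in $\R^n$ and moving the filling into the union, one simplex at a time. This is the classical method of acyclic carriers, applied to a fine cover in the manner of Dugundji's extension theorem \cite{Du}. Carriers have been used for nerve theorems (Bj\"orner \cite{Bj}), and similar chain maps for Helly-type theorems about arbitrary sets (Goaoc et al.\ \cite{G}).

Two statements in \cite{C} are false if taken literally, and we prove them in corrected form. The excision condition, written there for the whole family, is imposed here on its subfamilies too (Example 1). Also, in $\R^n$ the acyclicity of the total intersection alone does not imply that of the union (Example 2). Theorem 2 covers both natural repairs of that clause.

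The paper is arranged as follows. In \S2 we fix notation and state the two textbook facts about homology that we use. The equivalence of unions and intersections is proved in \S3, and its refinement in $\R^n$ in \S4. In \S5 we return to the cones.

\section{Definitions}

A \emph{family} $\{U_\alpha\}_{\alpha\in S}$ consists of subsets of a topological space $X$, indexed by a finite nonempty set $S$. The letter $\theta$ always denotes a nonempty subset of $S$. As in \cite{C}, we write
\[
U_\theta=\bigcap_{\alpha\in\theta}U_\alpha,\qquad U^\theta=\bigcup_{\alpha\in\theta}U_\alpha .
\]
Homology is reduced singular homology with integer coefficients, so every chain complex has the group $\mathbb Z$ in degree $-1$. A space is \emph{acyclic} if all its homology groups vanish. Since $H_{-1}(\emptyset)=\mathbb Z$, an acyclic space is nonempty. A \emph{family} is called acyclic if each $U_\theta$ is acyclic or empty.

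\begin{dfn}
Let $k\geq0$. Condition $A_k$ says that $U_\theta$ is acyclic whenever $|\theta|\leq k+1$. Condition $B_k$ says the same of $U^\theta$.
\end{dfn}

\begin{dfn}
A family is \emph{excisive} if, for each $\theta$, the interiors relative to $U^\theta$ of the sets $U_\alpha$, $\alpha\in\theta$, cover $U^\theta$.
\end{dfn}

Open families are excisive, and so are subfamilies of excisive families.

By a \emph{complex} we mean a set of singular simplices of $X$ that is closed under taking faces. Its homology is that of the augmented chain complex $C(\cdot)$ which it spans. Unions and intersections of complexes are complexes. For $Y\subset X$, let $\Sigma Y$ be the complex of all singular simplices with image in $Y$. We use the following two facts.

\smallskip
\noindent\textbf{(MV)} \emph{If $P$ and $Q$ are acyclic complexes, then $H_{q+1}(P\cup Q)\cong H_q(P\cap Q)$ for all $q$. In particular, $P\cup Q$ is acyclic if and only if $P\cap Q$ is.}

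\smallskip
\noindent This is read off from the long exact sequence of
\[
0\to C(P\cap Q)\to C(P)\oplus C(Q)\to C(P\cup Q)\to0 .
\]

\noindent\textbf{(S)} \emph{If a space $Y$ is covered by the interiors in $Y$ of subsets $Y_i$, then the inclusion $\bigcup_i\Sigma Y_i\subset\Sigma Y$ induces an isomorphism in homology.}

\smallskip
\noindent This is the subdivision theorem (Hatcher \cite[Proposition 2.21]{Ha}).

\section{Merging and intersecting families}

The following is Theorem 5 of \cite{C}, together with the first assertion of Theorem 6 there.

\begin{theorem}
For an excisive family in any topological space, $A_k$ and $B_k$ are equivalent for each $k\geq 0$. In particular, all the intersections $U_\theta$ are acyclic if and only if all the unions $U^\theta$ are acyclic.
\end{theorem}

\begin{proof}
We claim that for any complexes $K_1,\dots,K_m$,
\begin{equation}\label{claim}
\text{if every union $K^\theta$ is acyclic, then $K_1\cap\dots\cap K_m$ is acyclic.}
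\end{equation}
This is trivial for $m=1$. For $m\geq2$, consider the three families of $m-1$ complexes
\[
(K_1,K_3,\dots,K_m),\qquad (K_2,K_3,\dots,K_m),\qquad (K_1\cup K_2,K_3,\dots,K_m).
\]
Their unions are among the $K^\theta$, so by induction each family has an acyclic intersection. If $P$ and $Q$ are the first two intersections, the third is $P\cup Q$, by the distributive law. By (MV), $P\cap Q=K_1\cap\dots\cap K_m$ is acyclic, which proves \eqref{claim}. The same lines, with unions and intersections exchanged, show that $K_1\cup\dots\cup K_m$ is acyclic if every $K_\theta$ is.

Now take $K_\alpha=\Sigma U_\alpha$. Then $K_\theta=\Sigma U_\theta$, and $K^\theta$ has the homology of $U^\theta$ by (S). Applying the two statements to each subfamily of at most $k+1$ members gives the theorem.
\end{proof}

\begin{corollary}
The members of an acyclic excisive family have a common point if and only if every union $U^\theta$ is acyclic.
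\end{corollary}

\begin{proof}
There is a common point exactly when every $U_\theta$ is nonempty, which for an acyclic family means that every $U_\theta$ is acyclic.
\end{proof}

\begin{ex}
Condition (8) of \cite{C} asks only that the relative interiors of all the sets cover $U^S$. In $\R$, let
\[
U_1=(-\infty,0],\qquad U_2=(0,\infty),\qquad U_3=\R .
\]
This convex family meets that condition, and every union is a nonempty interval, yet $U_1\cap U_2=\emptyset$. So Theorem 1 and Corollary 1 need a hypothesis on subfamilies.
\end{ex}

The declared purpose of the condition in \cite{C} is to make the Mayer--Vietoris sequences exact. One may prefer simply to assume exactness for any two sets built from the family by unions and intersections. Theorem 1 holds under that assumption too, since the induction then applies to the sets themselves. This covers, for instance, families of subcomplexes of a CW complex.

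The duality isomorphism \cite[Proposition 1]{C}, from which the original proof starts, is not needed for any of our theorems. It can be recovered by the same merging.

\begin{corollary}
If an excisive family of $m\geq2$ sets satisfies $B_{m-2}$, or equivalently $A_{m-2}$, then $H_q(U_S)\cong H_{q+m-1}(U^S)$ for all $q$.
\end{corollary}

\begin{proof}
We prove this for $m\geq1$ complexes whose proper subfamilies have acyclic unions, the case $m=1$ being trivial. In the notation above, $P$ and $Q$ are acyclic by \eqref{claim}, so $H_q(K_S)\cong H_{q+1}(P\cup Q)$. The third family has intersection $P\cup Q$ and union $K^S$, and its proper subfamilies have acyclic unions. By induction, $H_{q+1}(P\cup Q)\cong H_{q+m-1}(K^S)$.
\end{proof}

\section{Families in $\R^n$ and the theorem of Helly}

We turn to the second assertion of \cite[Theorem 6]{C}. The dimension enters only through the fact that a simplex in a triangulation of $\R^n$ has at most $n+1$ vertices.

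\begin{proposition}
An excisive family in $\R^n$ that satisfies $A_n$ has an acyclic union.
\end{proposition}

\begin{proof}
The union $U^S$ is nonempty. Let $z$ be a cycle in $U^S$ of degree $\geq0$, and let $F\subset U^S$ be the union of the images of its simplices. The relative interiors of the $U_\alpha$ cover the compact set $F$. By Lebesgue's lemma, we can therefore triangulate $\R^n$ so finely that the open star $O$ of each vertex can be given a label $\alpha$ with $O\cap F\subset U_\alpha$. Let $V_\alpha$ be the union of the stars labelled $\alpha$. The open sets $V_\alpha$ cover $\R^n$, no point lies in more than $n+1$ of them, and $V_\alpha\cap F\subset U_\alpha$.

Put $L=\bigcup_\alpha\Sigma V_\alpha$. By (S) applied to $F$, we may replace $z$ by a homologous cycle of $L\cap\Sigma F$. By (S) applied to $\R^n$, we then have $z=\partial c$ for a chain $c$ of $L$.

For $s\in L$ let $\theta(s)=\{\alpha: s\in\Sigma V_\alpha\}$. This set has between $1$ and $n+1$ elements, so $U_{\theta(s)}$ is acyclic. Starting from the identity in degree $-1$, we define a chain map $\varphi:C(L)\to C(\Sigma U^S)$ by induction on dimension, so that $\varphi(s)$ is a chain in $U_{\theta(s)}$.
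\begin{itemize}
\item If $s$ lies in $F$, put $\varphi(s)=s$. This is a chain in $U_{\theta(s)}$ because $V_\alpha\cap F\subset U_\alpha$. The faces of $s$ also lie in $F$, so $\partial\varphi(s)=\varphi(\partial s)$.
\item Otherwise, note that $\theta(t)\supset\theta(s)$ for each face $t$ of $s$. Hence $\varphi(\partial s)$ is a cycle in $U_{\theta(s)}$. Let $\varphi(s)$ be any chain in that acyclic set with this boundary.
\end{itemize}
Then $z=\varphi(z)=\partial\varphi(c)$, so $z$ bounds in $U^S$.
\end{proof}

\begin{theorem}
For an excisive family of $m\geq2$ sets in $\R^n$, with $j=\min(n,m-2)$, the following are equivalent:
\begin{enumerate}
\item[(a)] every intersection $U_\theta$ is acyclic;
\item[(b)] $B_n$ holds;
\item[(c)] $B_j$ holds and $U^S$ is acyclic;
\item[(d)] $B_j$ holds and $U_S$ is acyclic.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem 1, (a) implies the other three conditions. If (b) holds, so does $A_n$. Proposition 1, applied to each subfamily, then makes every union acyclic, and Theorem 1 gives (a). If $j=n$, both (c) and (d) contain (b). If $j=m-2$, then (c) is $B_{m-1}$, and (d) is $A_{m-1}$ because $B_j$ is equivalent to $A_j$. Each of these is equivalent to (a).
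\end{proof}

For open sets, a reader who grants the vanishing of homology in degrees $\geq n$, as \cite{C} does, can skip Proposition 1. Under $B_n$, a minimal $\theta$ with $U^\theta$ not acyclic has $|\theta|\geq n+2$. Corollary 2 then gives $H_q(U^\theta)\cong H_{q-|\theta|+1}(U_\theta)=0$ for $q<n$ as well, a contradiction.

\begin{ex}
The open sets $U_1=(0,1)$ and $U_2=(0,1)\cup(2,3)$ have an acyclic intersection and a disconnected union. So the acyclicity of $U_S$ alone is not equivalent to (c), as a literal reading of \cite[Theorem 6]{C} would have it. One can either include all subfamilies, as in (a), or keep $B_j$ on both sides, as in (d). For acyclic families the literal statement is correct, since $U_S\neq\emptyset$ then implies (a).
\end{ex}

\begin{corollary}[Topological Helly theorem]
In an acyclic excisive family in $\R^n$, if every $n+1$ or fewer members have a common point, then all the members have one.
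\end{corollary}

\begin{proof}
The hypothesis is $A_n$. Apply Theorems 1 and 2.
\end{proof}

\section{Market cones}

The market cones $D_1,\dots,D_H$ of \cite{C} are assumed there to be open convex subsets of $\R^n$. The economy has \emph{limited arbitrage} when they have a common point, and \emph{limited diversity} when every union $D^\theta$ is acyclic.

\begin{theorem}
For open convex sets $D_1,\dots,D_H$ in $\R^n$, the following are equivalent:
\begin{enumerate}
\item[(a)] the whole family has a common point;
\item[(b)] every subfamily has a common point;
\item[(c)] every subfamily of at most $n+1$ sets has a common point;
\item[(d)] every union $D^\theta$ is acyclic.
\end{enumerate}
\end{theorem}

\begin{proof}
The family is excisive because it is open, and acyclic because it is convex. Clearly (a) implies (b), and (b) implies (c). Corollary 3 leads from (c) back to (a), and Corollary 1 identifies (a) with (d).
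\end{proof}

Thus limited arbitrage and limited diversity coincide. Theorem 11 of \cite{C} restates these four conditions in terms of equilibria and social choice functions, by means of two economic results quoted there from earlier work \cite[Theorems 1 and 4]{C}. Those two results are neither used nor reproved here.

\begin{thebibliography}{99}

\bibitem{BM} M. G. Barratt and J. Milnor, \emph{An example of anomalous singular homology}, Proc. Amer. Math. Soc. \textbf{13} (1962), 293--297.

\bibitem{Bj} A. Bj\"orner, \emph{Nerves, fibers and homotopy groups}, J. Combin. Theory Ser. A \textbf{102} (2003), 88--93.

\bibitem{Bo} S. A. Bogatyi, \emph{Topological Helly theorem}, Fundam. Prikl. Mat. \textbf{8} (2002), no. 2, 365--405.

\bibitem{C} G. Chichilnisky, \emph{Intersecting families of sets and the topology of cones in economics}, Bull. Amer. Math. Soc. (N.S.) \textbf{29} (1993), 189--207.

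\bibitem{De} H. E. Debrunner, \emph{Helly type theorems derived from basic singular homology}, Amer. Math. Monthly \textbf{77} (1970), 375--380.

\bibitem{Du} J. Dugundji, \emph{An extension of Tietze's theorem}, Pacific J. Math. \textbf{1} (1951), 353--367.

\bibitem{G} X. Goaoc, P. Pat\'ak, Z. Pat\'akov\'a, M. Tancer, and U. Wagner, \emph{Bounding Helly numbers via Betti numbers}, arXiv:1310.4613.

\bibitem{Ha} A. Hatcher, \emph{Algebraic topology}, Cambridge Univ. Press, Cambridge, 2002.

\bibitem{He} E. Helly, \emph{\"Uber Systeme von abgeschlossenen Mengen mit gemeinschaftlichen Punkten}, Monatsh. Math. Phys. \textbf{37} (1930), 281--302.

\bibitem{HL} C. D. Horvath and M. Lassonde, \emph{Intersection of sets with $n$-connected unions}, Proc. Amer. Math. Soc. \textbf{125} (1997), 1209--1214.

\bibitem{K} V. Klee, \emph{The Euler characteristic in combinatorial geometry}, Amer. Math. Monthly \textbf{70} (1963), 119--127.

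\bibitem{M} L. Montejano, \emph{A new topological Helly theorem and some transversal results}, Discrete Comput. Geom. \textbf{52} (2014), 390--398; arXiv:1407.1947.

\bibitem{PP} P. Pat\'ak and Z. Pat\'akov\'a, \emph{Helly-type problems from a topological perspective}, arXiv:2602.07552 (2026).

\end{thebibliography}

\end{document}
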